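# Limits of Adaptive Unbiased Client Sampling: A Doubly Exponential Barrier to Learning the Sampling Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a server samples about $K$ of its $N$ clients and divides each received update by its inclusion probability. The K-Vib sampler of Zeng et al. learns these probabilities with regret $\tilde O(N^{1/3}T^{2/3}/K^{4/3})$ against the best *independent* sampling procedure. We determine how far this guarantee extends to the best of *all* procedures. We construct updates whose average can be recovered exactly from $K$ clients, although every procedure with variance below a constant multiple of $1/K$ gives some client probability $2^{-2^{\Omega(N)}}$. We deduce that the minimax regret is of order $T^{1-2^{-\Theta(N)}}/K$, so it is linear for doubly exponentially many rounds. The lower bound holds with full feedback and scalar i.i.d. updates. It is caused by the inverse-probability weights: with other unbiased weights, regret $\tilde O(NT^{2/3}/K^{4/3})$ is attainable against the same benchmark.

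## 1 Introduction

Consider a federated system that minimizes $f=\frac1N\sum_{i=1}^N f_i$. In round $t$, client $i$ holds an update $g_i^t\in\mathbb R^d$. The server contacts a random set $S^t$ and estimates the average update by

$$\hat g^t=\frac1N\sum_{i\in S^t}\frac{g_i^t}{p_i^t},\qquad p_i^t=\Pr(i\in S^t).\tag{1}$$

This is the estimator of Horvitz & Thompson (1952). Its variance depends on the probabilities $p_i^t$ and also on the **sampling procedure**, meaning the whole law of $S^t$.

Zeng et al. (2023) made the choice of procedure central to adaptive client sampling. They adopt the independent sampling procedure (ISP), which minimizes a variance bound expressed through the update norms (Horváth & Richtárik, 2019; Chen et al., 2020). Their sampler K-Vib then learns the probabilities online. Its regret against the best fixed ISP improves with $K$ on the $\tilde O(N^{1/3}T^{2/3})$ bound of Borsos et al. (2018).

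Their framework allows any procedure, and a dependent one can have far smaller variance than every ISP. We therefore ask whether the procedure can be learned along with the probabilities.

**Contributions.** We first examine the *probability floor*, the lower limit on $p_i$ that protects an adaptive sampler from unexpected updates. For an ISP, a floor is cheap. For general procedures, even a doubly exponentially small floor can cost a constant fraction of the worst-case variance of uniform sampling (Theorem 4.1), and this scale is tight (Theorem 4.2). We then determine the minimax regret (Theorem 5.1) and show that changing the weights removes the barrier (Theorem 5.2).

| Sampler's weights | Benchmark | Regret |
|---|---|---|
| $1/p_i$ | best ISP | $\tilde O(N^{1/3}T^{2/3}/K^{4/3})$ (Zeng et al.) |
| $1/p_i$ | best procedure | $T^{1-2^{-\Theta(N)}}/K$, upper and lower bounds (here) |
| nonnegative and unbiased | best procedure | $\tilde O(NT^{2/3}/K^{4/3})$ (here) |

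Appendix A discusses related work. Appendices B–D contain the full proofs.

## 2 Preliminaries

All updates have norm at most 1, and $1\le K\le N$. The symbols $c,C,N_0$ denote positive absolute constants, whose values may change between statements.

**Definition 2.1 (Procedure and variance).** A procedure $\mu$ is a law on sets $S\subseteq[N]$ such that $p_i=\Pr(i\in S)>0$ and $\sum_i p_i\le K$. Its weights and variance are

$$w_i=\frac{\mathbf 1\{i\in S\}}{p_i},\qquad \mathbb V(\mu;g)=\mathbb E\Big\|\frac1N\sum_i(w_i-1)g_i\Big\|^2 .$$

Zeng et al. require $\sum_i p_i=K$. Our lower bounds hold under either convention, because their benchmark procedures use the whole budget.

**Lemma 2.1 (Floors for the ISP; cf. Borsos et al., 2018; Zeng et al., 2023).** The uniform ISP has variance at most $1/K$. For $\eta\in[0,1]$, replacing the probabilities of an ISP by $(1-\eta)p_i+\eta K/N$ raises its variance by at most $\eta/K$.

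*Proof.* The variance of an ISP is $N^{-2}\sum_i(1/p_i-1)\|g_i\|^2$. This is convex in $p$ and is at most $1/K$ at $p_i=K/N$. ∎

The second statement justifies the mixing step of K-Vib.

## 3 Case Study on Dependent Sampling

**Example 3.1.** Let $N$ and $K$ be even, and let the clients form pairs with opposite unit updates. Sampling $K/2$ whole pairs uniformly has variance zero. Every ISP has variance at least $(N-K)/(NK)$.

**Example 3.2.** Fix a small $\rho>0$, and give three clients the scalar updates

$$g_X=-(1-\rho),\qquad g_Y=-\rho,\qquad g_B=1.$$

We call $B$ a *link* from $X$ to $Y$. The estimate is exact when $w_B=(1-\rho)w_X+\rho w_Y$, which can be arranged in two ways.

- **Tied:** sample the three clients together, so that $p_Y=p_X$.
- **Split:** never sample $X$ and $Y$ together, sample $B$ with either one, and set $p_Y/p_X=\rho/(1-\rho)$.

**Inverse-probability weights are rigid.** The weight $w_B$ has only one nonzero value. Lemma B.1 uses this to show that a nearly exact link must be approximately tied or approximately split.

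**One split forces the next.** Put clients $X_0,X_1,\dots$ in a row and link each to the next two. Suppose $(X_{k-1},X_k)$ is split and $(X_k,X_{k+1})$ is tied. With suitable coefficients, the link $(X_{k-1},X_{k+1})$ is then neither tied nor split. So a single split propagates along the row.

**Small probabilities force much smaller ones.** Violating a link costs about $\rho^2/p_X$. Once $p_X$ is small, a link whose coefficient $\rho$ is a small power of $p_X$ is enforced. Hence $\log(1/p_{X_k})$ can be made to grow geometrically in $k$.

## 4 General Analysis of Probability Floors

**Theorem 4.1 (Exact recovery that needs doubly exponentially small probabilities).** Let $N\ge N_0$, $4\le K\le N/2$ and $0<\eta\le\eta_0:=2^{-128}$. There are updates $g_1,\dots,g_N\in\mathbb R^{N-1}$ and a client $Z$ with $\|g_Z\|\ge1/6$ such that:

1. Some procedure of expected size $K$ has variance zero. If $K\ge N_0$ is an integer, it can be chosen to sample exactly $K$ clients every time.
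2. Every procedure with $\mathbb V(\mu;g)\le\eta/K$ has $p_Z\le\eta^{\,2^{cN}}$.

*Proof sketch.* The budget forces the first split. We start $\Theta(N)$ rows and merge them along a binary tree, so that breaking them at any level costs more than $\eta/K$. See Appendix C.1.

**Theorem 4.2 (A doubly exponential floor suffices).** Let $0<\theta\le1/(2N)$. For all updates $g$ and every procedure $\mu$, there is a procedure $\mu'$ with

$$\min_i p_i'\ge\tfrac12\theta^{3^N},\qquad \mathbb V(\mu';g)\le\mathbb V(\mu;g)+9N\theta .$$

In particular, for $\eta\le1/2$, a floor of $\eta^{\,2^{CN}}$ costs at most $\eta/K$.

*Proof sketch.* We find a large gap among the inclusion probabilities and sample all clients below it as one group. See Appendix C.2.

**Interpretation of Theorems 4.1 and 4.2.** An extra variance of $\eta/K$ buys a floor of $\eta K/N$ for an ISP. For general procedures, it buys only $\eta^{2^{\Theta(N)}}$ in the worst case.

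## 5 Regret Against the Best Sampling Procedure

### 5.1 Choosing the Procedure as Online Optimization

The sequence $g^1,\dots,g^T$ is fixed in advance. In round $t$, the sampler chooses a procedure $\mu^t$ from its past observations and private randomness. It draws $S^t\sim\mu^t$, observes the sampled updates, and forms (1). Its regret is

$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\mathbb V(\mu^t;g^t)-\inf_\mu\sum_{t=1}^T\mathbb V(\mu;g^t).\tag{2}$$

Restricting both sides to ISPs gives the static regret of Zeng et al. Let $R_{N,K}(T)$ be the minimax value of (2). The uniform ISP shows that $R_{N,K}(T)\le T/K$.

### 5.2 The Minimax Regret

**Theorem 5.1 (Minimax regret with inverse-probability weights).** For $N\ge N_0$, $4\le K\le N/2$, every dimension $d\ge1$ and every $T\ge1$,

$$\frac cK\,T^{\,1-2^{-cN}}\ \le\ R_{N,K}(T)\ \le\ \frac2K\,T^{\,1-2^{-CN}} .$$

The lower bound holds even if all updates are revealed after each round and the rounds are i.i.d. from one of two known laws. For $d\ge N$, the norms $\|g_i^t\|$ can also be known and constant in $t$.

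*Proof sketch.* On the updates of Theorem 4.1, a sampler either pays $\eta/K$ or almost never samples $Z$. In the second case, a rare change in $g_Z$ creates enormous variance. For the upper bound, we discretize the procedures of Theorem 4.2 and run Exp3. See Appendices D.1 and D.2.

**Remark.** For $T\le2^{2^{cN}}$, no sampler improves on the worst-case regret of uniform sampling by more than a constant factor. For any $a>0$, a bound $C(N,K)\,T^{1-a}$ fails once $N$ is large, whatever the prefactor. Constant norms satisfy Assumption 5.1 of Zeng et al., so that convergence assumption does not help.

### 5.3 Removing the Barrier by Reweighting

A *weighted procedure* is a finitely supported law of $(S,w)$ such that

$$w\ge0,\qquad w_i=0\ \text{ for } i\notin S,\qquad \mathbb Ew_i=1,\qquad \mathbb E|S|\le K.$$

Its estimate $\frac1N\sum_i w_ig_i$ is exactly unbiased, and its variance is defined as before.

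**Theorem 5.2 (Regret with free weights).** There is a sampler that plays weighted procedures, observes only the sampled updates, and satisfies

$$\mathrm{Regret}(T)\le C\,\frac{N\,T^{2/3}}{K^{4/3}}\,\log^{1/3}(6NT).$$

The infimum in (2) may even range over all weighted procedures.

*Proof sketch.* An outcome with large error can now be scaled down and drawn more often. This makes the optimal variance stable under perturbations of the updates. A minimax argument turns that stability into a regret bound. See Appendix D.3.

## 6 Discussion & Conclusion

**Extension & Limitation.** Our results concern the variance of exactly unbiased estimates, which is sensitive to very rare events. They are not lower bounds for biased methods or for the convergence rate of FedAvg. The constants are large and have not been optimized, nor has the power of $N$ in Theorem 5.2. Neither upper-bound sampler is claimed to be computationally efficient, and both meet the budget in expectation.

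The guarantee of K-Vib cannot be extended to the best sampling procedure while keeping the estimator (1). With free unbiased weights it can be extended, with the same powers of $T$ and $K$.

## References

- Abernethy, Agarwal, Bartlett & Rakhlin (2009). A stochastic view of optimal regret through minimax duality. COLT.
- Aronow & Lopatto (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
- Auer, Cesa-Bianchi, Freund & Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Basu (1971). An essay on the logical foundations of survey sampling, part one. In *Foundations of Statistical Inference*.
- Borsos, Krause & Levy (2018). Online variance reduction for stochastic optimization. arXiv:1802.04715.
- Borsos, Curi, Levy & Krause (2019). Online variance reduction with mixtures. arXiv:1903.12416.
- Carpentier & Munos (2012). Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095.
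- Cesa-Bianchi, Lugosi & Stoltz (2005). Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*.
- Chen, Horváth & Richtárik (2020). Optimal client sampling for federated learning. arXiv:2010.13723.
- Deville & Tillé (2004). Efficient balanced sampling: the cube method. *Biometrika*.
- El Hanchi & Stephens (2020). Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes. NeurIPS.
- Fraboni, Vidal, Kameni & Lorenzi (2021). Clustered sampling: low-variance and improved representativity for clients selection in federated learning. ICML.
- Hansen, Koucký & Miltersen (2009). Winning concurrent reachability games requires doubly-exponential patience. LICS.
- Horváth & Richtárik (2019). Nonconvex variance reduced optimization with arbitrary sampling. ICML.
- Horvitz & Thompson (1952). A generalization of sampling without replacement from a finite universe. *JASA*.
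- Madow (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.*
- Sion (1958). On general minimax theorems. *Pacific J. Math.*
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Zeng, Xu, Pan, Luo, Wang & Tang (2023). Enhanced federated optimization: adaptive unbiased client sampling with reduced variance. arXiv:2310.02698.
- Zhao, Wang, Liu, Zhang, Zhou, Chen & Kolar (2025). Adaptive client sampling in federated learning via online learning with bandit feedback. *JMLR*.

## A Related Work

**Online Variance Reduction.** Borsos et al. (2018), El Hanchi & Stephens (2020), Zeng et al. (2023) and Zhao et al. (2025) learn probabilities within a prescribed type of procedure, and all impose a floor. Borsos et al. (2019) learn a mixture of finitely many given distributions, with regret $\tilde O(T^{4/5})$. The closest published lower bound we know is that of Carpentier & Munos (2012) for stratified allocation. It corresponds to cumulative regret of order $T^{2/3}$, whereas the exponent in Theorem 5.1 tends to 1.

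**Sampling Procedures.** Aronow & Lopatto (2026) prove that independent sampling is minimax for unbiased estimation when only bounds on the outcomes are known. Balanced sampling (Deville & Tillé, 2004) and clustered sampling (Fraboni et al., 2021) exploit further information, and Example 3.1 is a standard instance of that gain. The danger of small inclusion probabilities is classical (Basu, 1971). Theorem 4.1 shows that near-optimality can force them.

**Techniques.** Doubly exponentially small probabilities are known to be necessary in concurrent games (Hansen et al., 2009). Our construction shares the general idea of repeated powering and implements it through links. Theorem 5.2 uses the duality method of Abernethy et al. (2009) and the random querying of Cesa-Bianchi et al. (2005).

## B Useful Lemmas

### B.1 Auxiliary Results

- **Systematic sampling** (Madow, 1949). Any numbers $\pi_j\in[0,1]$ are the inclusion probabilities of a random set of size at most $\lceil\sum_j\pi_j\rceil$.
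- **Exp3** (Auer et al., 2002). With $A$ arms, bandit feedback and a fixed table of losses in $[0,1]$, expected regret at most $3\sqrt{TA\log A}$ is attainable.
- **Trace inequality** (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $H$ and a random symmetric matrix $X$, we have $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$.
- **Minimax theorem** (Sion, 1958). For a function that is affine and continuous in each variable, on two convex sets of which one is compact, the infimum and supremum commute.

### B.2 Rigidity of a Link

**Lemma B.1.** Let clients $X,Y,B$ have inclusion probabilities $x,y,b$ under some procedure. Let $0<\rho\le1/10$, and put

$$f=(1-\rho)w_X+\rho w_Y,\qquad D=\mathbb E(w_B-f)^2.$$

If $Dx\le\rho^2/8$, then either $y/x\in[1/2,4]$ (*tied*) or $y/x\in[\rho/4,4\rho]$ (*split*).

*Proof.* By the triangle inequality in $L^2$,

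$$b^{-1/2}=\|w_B\|_2\ge(1-\rho)x^{-1/2}-\sqrt D\ge0.86\,x^{-1/2},$$

so $b\le2x$. Since $\mathbb Ef=\mathbb Ew_B=1$,

$$\mathbb E[f;\,B\notin S]=\mathbb E[w_B-f;\,B\in S]\le\sqrt{Db}\le\rho/2 .$$

Both terms of $f$ are nonnegative, so $\Pr(B\notin S\mid Y\in S)$ and $\Pr(B\notin S\mid X\in S)$ are at most $1/2$. Therefore $y\le2b\le4x$ and $b\ge x/2$. The nonzero value $h=1/b$ of $w_B$ thus lies in $[1/(2x),2/x]$.

Suppose the link is neither tied nor split, so that $y<x/2$. We show that $|w_B-f|\ge\rho/(2y)$ whenever $Y\in S$. This gives $D\ge\rho^2/(4y)>\rho^2/(2x)$, a contradiction.

*Case $y<\rho x/4$.* When $Y\in S$, we have $f\ge\rho/y>2h$, and the claim follows.

*Case $4\rho x<y<x/2$.* Put $u=(1-\rho)/x$. The event $\{X\in S,\,Y\notin S\}$ has probability at least $x/2$, and $f=u$ on it. Hence

$$\min\{u,|h-u|\}\le\sqrt{2D/x}\le\rho/(2x).$$

As $u>\rho/(2x)$, we get $|h-u|\le\rho/(2y)$. When $Y\in S$, either $f=u+\rho/y\ge h+\rho/(2y)$, or $f=\rho/y<h/2$. In both situations, $f$ is at distance at least $\rho/(2y)$ from $\{0,h\}$. ∎

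## C Detailed Proofs for Probability Floors

### C.1 Proof of Theorem 4.1

**Parameters.** Put $\epsilon=\eta^{1/8}\le2^{-16}$, $L=1800$ and $\beta=7/6$. Let $n$ be the largest power of two with $1820n\le N$. We take $N_0$ large enough that $n\ge8$. Let $\kappa$ be the largest power of two not exceeding $\min\{K/4,n/8\}$, and set

$$s=n/\kappa\ge8,\qquad M=\max\{0,\lceil K\rceil-8\kappa\}.$$

Then

$$M+4\kappa\le K\le M+8\kappa,\qquad\text{and } M>0\text{ implies }s=8.\tag{3}$$

Define

$$r_k=\epsilon^{\beta^k},\qquad a_0=1/s,\qquad a_{k+1}=r_ka_k,\qquad\text{so that } a_k=a_0\,\epsilon^{6\beta^k-6}.$$

**Clients.** Take a complete binary tree with $n$ leaves at level 0, and extend it above its root by a path that ends at level $n$. Level $k$ has $\max\{n2^{-k},1\}$ nodes, and there are at most $2n$ non-leaves. Arrange the leaves in an array with $s$ rows and $\kappa$ columns. The clients are:

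- one for each node;
- one *link* from each node to its parent and one to its grandparent, where these exist;
- $L$ *followers* for each node at level 1;
- $M$ *mandatory* clients;
- *idle* clients, bringing the total to $N$.

The first three kinds number at most $909n$, and $M\le N/2$. So there are at least $n\ge8\kappa$ idle clients.

**Updates.** We define vectors $v_i$ by listing the coordinates of $\sum_i w_iv_i$ as linear forms in $w$.

| One coordinate for each | Linear form |
|---|---|
| link $B$ from $X$ at level $k$ to $Y$ at level $l$ | $w_B-(1-\rho)w_X-\rho w_Y$, where $\rho=a_l/(a_k+a_l)$ |
| follower $F$ of a node $X$ | $(w_F-w_X)/\sqrt L$ |
| column of leaves | sum of $w_X$ over the column |
| mandatory client $i$ | $w_i$ |

There are fewer than $N$ coordinates. Each node is an end of at most eight links, so $\|v_i\|\le3$ and $\|v_i\|_1\le51$. Set $g_i=v_i/3$. Then $W:=9N^2\,\mathbb V(\mu;g)$ is the sum of the variances of the listed forms.

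Let $Z$ be the unique node at level $n-1$. The link to its parent gives $\|g_Z\|\ge1/6$.

**Part 1: a procedure with zero variance.** Activate all leaves in one uniformly random row. Call a non-leaf *free* if it has no link to an active leaf. A non-leaf $X$ is linked to at most four leaves, so it is free with probability $q_X\ge1-4/s\ge1/2$.

Independently, choose a uniform residue modulo 3. Apply systematic sampling to the free non-leaves whose level has this residue, activating a node $X$ at level $k$ with conditional probability $3a_k/q_X\le6a_1$.

Every node at level $k$ is now active with probability $a_k$, and the two ends of a link are never both active. Sample the active nodes, their incident links and followers, and all mandatory clients.

For a link, $w_B=(\mathbf 1\{X\in S\}+\mathbf 1\{Y\in S\})/(a_k+a_l)$, so its form is zero. Follower forms are zero, column forms equal $s$, and mandatory forms equal 1. Hence the variance is zero.

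It remains to check the budget. The active leaves account for $3\kappa$ clients. Each active non-leaf accounts for at most $L+9$, and the conditional activation probabilities sum to at most $12na_1=12\kappa\epsilon$. Since $24(L+9)\epsilon\le1$, the sample size has mean at most $M+3.5\kappa$ and never exceeds $M+3.5\kappa+L+9$.

By (3), idle clients can be added with equal positive probabilities to make the mean exactly $K$. If $K\ge N_0$ is an integer, then $\kappa\ge2(L+9)$. In that case we instead fill each sample to size $K$ with uniformly chosen idle clients.

**Part 2: selecting a path.** Suppose $\mathbb V(\mu;g)\le\epsilon^8/K$. Since $N<3640n$ and $K\ge4\kappa$,

$$W\le2^{25}\epsilon^8\,ns\le\epsilon^6ns.$$

Weights are nonnegative, so a column form has variance at least $\sum_X1/p_X-s^2$, with the sum over that column. Therefore

$$\sum_{\text{leaves }X}1/p_X\le W+\kappa s^2\le2ns.\tag{4}$$

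Next,

$$\sum_{i\text{ not mandatory}}p_i\le9\kappa=9na_0.\tag{5}$$

If $M=0$, this follows from (3). If $M>0$, it follows from (3) and

$$\sum_{i\text{ mandatory}}(1-p_i)\le\sum_{i\text{ mandatory}}(1/p_i-1)\le W\le64\epsilon^6\kappa\le\kappa.$$

Choose a uniform leaf $X_0$, with ancestors $X_1,\dots,X_n$, and a uniform follower $F$ of $X_1$. Write $x_k=p_{X_k}$ and $D_F=\mathbb E(w_F-w_{X_1})^2$. Let $D_k$ be the total variance of the forms of the links going up from $X_k$. Link and follower forms have mean zero, so their variances equal their second moments.

Each $X_k$ is uniform on its level, and $F$ is uniform among the $nL/2$ followers. By (4) and (5), the three quantities

$$\frac1{x_0},\qquad x_0+\frac L2p_F,\qquad \frac{D_F}2+\sum_k2^{-k}D_k$$

have means at most $2/a_0$, $9a_0$ and $W/n\le\epsilon^6/a_0$, respectively. By Markov's inequality and a union bound, some choice makes all three at most four times these bounds. For that choice,

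$$\frac{a_0}8\le x_0\le36a_0,\qquad p_F\le\frac{a_0}{25},\qquad D_F\le\frac{8\epsilon^6}{a_0},\qquad D_k\le\frac{2^{k+2}\epsilon^6}{a_0}.\tag{6}$$

The triangle inequality gives $x_1^{-1/2}\ge p_F^{-1/2}-\sqrt{D_F}>4a_0^{-1/2}$. Hence

$$x_1<a_0/16\le x_0/2.\tag{7}$$

**Part 2: propagating the split.** We prove by induction that every link $(X_k,X_{k+1})$ is split. Its coefficient lies in $[r_k/2,r_k]$, so being split implies

$$r_k/8\le x_{k+1}/x_k\le4r_k.\tag{8}$$

Assume (8) for all indices below $k$. Then $x_j\le36\cdot4^ja_j$ for every $j\le k$. A link going up from such an $X_j$ has

$$\epsilon\ge\rho\ge\tfrac12r_jr_{j+1}=\tfrac12\epsilon^{13\beta^j/6}.$$

Using (6), $\beta^j\ge1+j/6$ and $\epsilon\le2^{-16}$, we obtain

$$\frac{D_jx_j}{\rho^2}\le576\cdot8^j\,\epsilon^{5\beta^j/3}\le\frac18 .$$

So Lemma B.1 applies to all these links.

For $k=0$, the link is split by (7). For $k\ge1$, suppose $(X_k,X_{k+1})$ were tied. Then

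$$r_{k-1}/16\le x_{k+1}/x_{k-1}\le16r_{k-1}.$$

The link $(X_{k-1},X_{k+1})$ cannot be tied, since $16r_{k-1}<1/2$. It cannot be split, since that would make the ratio at most $4r_{k-1}r_k<r_{k-1}/16$. This contradicts Lemma B.1 and completes the induction.

Finally, (8) gives $x_{n-2}\le1/4$, and hence

$$p_Z=x_{n-1}\le r_{n-2}=\eta^{\beta^{n-2}/8}\le\eta^{2^{cN}}$$

for $N\ge N_0$, because $n>N/3640$. ∎

### C.2 Proof of Theorem 4.2

We may assume $\mathbb V(\mu;g)\le1$, since otherwise we can first replace $\mu$ by the uniform ISP. The second moment $m_2=\mathbb E\|\hat g\|^2$ is then at most 2. All procedures give the same mean, so it suffices to compare second moments.

One of the $N+1$ intervals $(\theta^{3^{j+1}},\theta^{3^j}]$, for $0\le j\le N$, contains no $p_i$. Write it as $(u^3,u]$. Put $R=\{i:p_i\le u^3\}$ and $A=\{S\cap R\ne\emptyset\}$, so that $\Pr(A)\le Nu^3$.

Let $\hat g'$ be the part of $\hat g$ contributed by clients outside $R$. It has norm at most $1/u$ and equals $\hat g$ off $A$. Thus

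$$\mathbb E\|\hat g'\|^2\le m_2+Nu.$$

The vector $\bar g_R=\frac1N\sum_{i\in R}g_i$ equals $\mathbb E[\hat g-\hat g';\,A]$. Since $Nu\le1/2$,

$$\|\bar g_R\|^2\le\big(\sqrt{2Nu^3}+Nu^2\big)^2\le5Nu^3.$$

Define $\mu'$ as follows. With probability $u$, sample $R$. With probability $1-Nu$, sample $S\setminus R$ for $S\sim\mu$. Otherwise sample nothing.

The expected size is at most $Nu+(1-Nu)K\le K$, and every inclusion probability is at least $u/2$. The second moment is

$$\frac{\|\bar g_R\|^2}u+\frac{\mathbb E\|\hat g'\|^2}{1-Nu}\le5Nu^2+(m_2+Nu)(1+2Nu)\le m_2+9Nu.$$

As $\theta^{3^N}\le u\le\theta$, the first claim follows. For the second, take $\theta=\eta/(9N^2)$. ∎

## D Detailed Proofs of the Regret Bounds

### D.1 Lower Bound in Theorem 5.1

Let $m=2^{cN}$ be the exponent in Theorem 4.1, and apply that theorem with $\eta=\eta_0(NT)^{-2/m}$. Call a procedure *fragile* if $p_Z\le\eta_0(NT)^{-2}$. Every other procedure has $\mathbb V(\mu;g)>\eta/K$.

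We define a law $P$ for one round of updates, and a special round called the *shock*. There are two versions.

- **Constant norms, for $d\ge N$.** The law $P$ is the point mass at $g$. The shock replaces $g_Z$ by a vector of the same norm orthogonal to every $g_i$.
- **Scalars, for any $d$.** Under $P$, client $i$ has update $\langle g_i,\sigma\rangle/17$, where $\sigma$ is a common uniform sign vector. This is at most 1 in absolute value, because $\|g_i\|_1\le17$. The shock gives update 1 to $Z$ and 0 to everyone else.

In both versions, the procedure of Theorem 4.1(1) has variance zero almost surely under $P$. Any procedure $\mu$ has expected variance at least $\mathbb V(\mu;g)/289$ under $P$. On the shock, a fragile procedure has variance at least

$$\frac{1/p_Z-1}{36N^2}\ge16T^2.$$

Fix a sampler, possibly with full feedback. Let $\phi$ be the expected fraction of rounds in which it plays a fragile procedure when the rounds are i.i.d. from $P$.

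If $\phi\le1/2$, its expected regret under $P$ is at least $\eta T/(578K)$.

If $\phi>1/2$, let each round independently be the shock with probability $1/(2T)$ and a draw from $P$ otherwise. For each $t\le T$, the first shock occurs in round $t$ with probability at least $1/(4T)$. Given this event, $\mu^t$ has the same law as under $P$. The sampler's expected total variance is therefore at least

$$\frac1{4T}\cdot\phi T\cdot16T^2>2T^2.$$

The uniform ISP has total variance at most $T/K$, so the expected regret exceeds $T^2$.

In either case, some fixed sequence has regret at least $\eta T/(578K)$. The factor $N^{-2/m}$ is bounded below by an absolute constant. Decreasing $c$ gives the stated bound. ∎

### D.2 Upper Bound in Theorem 5.1

The average variance over $T$ rounds equals the variance for the concatenated updates $(g_i^1,\dots,g_i^T)/\sqrt T$. We need only compete with procedures $\mu$ of average variance at most 1. Fix $\theta\le1/(2N)$ and put $\delta=\theta^{3^N}/2$. Theorem 4.2 gives a procedure $\mu'$ with floor $\delta$, excess variance at most $9N\theta$, and second moment at most 7.

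Let $Q=\lceil2^{N+2}\delta^{-3}\rceil$. Round the mass of each nonempty set down to a multiple of $1/Q$, and move the remainder to the empty set. Each inclusion probability falls by at most $\delta^3/4$. It therefore stays at least $\delta/2$, and its reciprocal changes by at most $\theta$.

The estimate on each set moves by at most $\theta$, and no nonempty set gains mass. So the second moment rises by at most $2\sqrt7\,\theta+\theta^2\le6\theta$.

Let $\mathcal M$ be the family of procedures with floor $\delta/2$ whose masses are multiples of $1/Q$. It does not depend on the updates and has at most $(Q+1)^{2^N}$ members. We have shown that one of them has average variance at most $15N\theta$ above that of $\mu$.

Run Exp3 on $\mathcal M$ with the observed loss $\|\hat g^t\|^2\in[0,4/\delta^2]$. Its guarantee applies after drawing, in advance, an independent sample for every arm and round. The mean loss of an arm is its variance plus a term common to all arms. Hence

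$$\mathrm{Regret}(T)\le15N\theta T+12\delta^{-2}|\mathcal M|\sqrt T\le15N\theta T+\theta^{-m}\sqrt T,$$

where now $m=2^{CN}$, which does not depend on $\theta$.

Set $\theta=T^{-1/(2m+2)}$. If $\theta\le(16N^2)^{-2}$, the regret is at most $16N\theta T\le\sqrt\theta\,T/K$. Otherwise $\theta>2^{-8N}$, and we use the uniform ISP. In both cases the regret is at most $2\theta^{1/(8N)}T/K$, which has the stated form. ∎

### D.3 Proof of Theorem 5.2

For a weighted procedure, put $y=(w-\mathbf 1)/N$ and $\Sigma=\mathbb Eyy^\top$. Then $\mathbb Ey=0$ and $\mathbb E\|y\|_1\le2$. The attainable matrices $\Sigma$ form a convex set $\mathcal C$.

The Gram matrix $G$ of the updates lies in the compact set $\mathcal G$ of positive semidefinite matrices with diagonal entries at most 1. The variance equals $\langle\Sigma,G\rangle$. Write

$$\Phi(A)=\inf_{\Sigma\in\mathcal C}\langle\Sigma,A\rangle,\qquad\|y\|_A^2=y^\top Ay,\qquad H=\sqrt{5N}/K.$$

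The function $\Phi$ is positively homogeneous and superadditive.

**Lemma D.1 (Stability).** Let $A,B\in\mathcal G$ satisfy $\|y\|_B\le\|y\|_A+\gamma\|y\|_1$ for all $y$. Then $\Phi(B)\le\Phi(A)+4H\gamma$. In particular, $\Phi$ is continuous on $\mathcal G$.

*Proof.* Take any weighted procedure. Consider an atom $(S,y)$ of mass $\pi$, and put $u=\|y\|_B$. If $u\le H$, keep the atom. Otherwise put $\alpha=H/u$ and $e=\pi(1/\alpha-1)$, and make two changes.

First, replace the atom by mass $\pi/\alpha$ of the random outcome $(S\cup S',\ \alpha y+(1-\alpha)y')$. Here $(S',y')$ is drawn from the uniform ISP with budget $(1-\alpha)K$. Second, add mass $2eN/K$ of the uniform ISP with budget $K/2$.

The weights stay nonnegative, and the integral of $y$ is unchanged. The added mass is $e(1+2N/K)$. The integral of $|S|$ rises by at most $e(N+K)+eN$, which is $K$ times the added mass. So normalizing the final measure gives a weighted procedure.

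Before normalization, the new outcomes contribute at most

$$\pi\alpha u^2+\frac eK+\frac{4eN}{K^2}\le\pi\alpha u^2+eH^2=\pi(2Hu-H^2)$$

to the integral of $\|y\|_B^2$. Normalization can only lower this integral.

Let $\psi(u)=u^2$ for $u\le H$, and $\psi(u)=2Hu-H^2$ otherwise. This function is increasing, $2H$-Lipschitz and at most $u^2$. Therefore

$$\Phi(B)\le\mathbb E\psi(\|y\|_B)\le\mathbb E\|y\|_A^2+2H\gamma\,\mathbb E\|y\|_1.$$

Taking the infimum proves the bound. Continuity follows because the hypothesis holds whenever all entries of $A-B$ are at most $\gamma^2$ in absolute value. ∎

**Lemma D.2 (Deviation).** Let $G_1,\dots,G_J\in\mathcal G$ be an adapted sequence. Put $A=\sum_tG_t$ and $\bar A=\sum_t\mathbb E_{t-1}G_t$. There is a random $\Delta\ge0$ with $\mathbb E\Delta\le C\sqrt{N\log(6NJ)}$ such that

$$\|y\|_{\bar A}\le\|y\|_A+\Delta\|y\|_1\quad\text{for all }y.$$

*Proof.* Let $0<\tau\le1$. Since $0\preceq G_t\preceq NI$,

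$$\log\mathbb E_{t-1}e^{-\tau G_t/N}\preceq\mathbb E_{t-1}e^{-\tau G_t/N}-I\preceq-\frac{\tau(1-\tau)}N\,\mathbb E_{t-1}G_t.$$

Applying the trace inequality round by round gives

$$\mathbb E\operatorname{tr}\exp\Big(\frac\tau N\big((1-\tau)\bar A-A\big)\Big)\le N.$$

Let $D$ be the maximum of 0 and the numbers $\tau\lambda_{\max}((1-\tau)\bar A-A)$, over powers of two $\tau\in[1/(4\sqrt J),1]$. There are at most $3J$ such values, so Jensen's inequality gives $\mathbb ED\le N\log(6NJ)$.

For $\|y\|_1=1$, put $u=\|y\|_{\bar A}\le\sqrt J$ and $v=\|y\|_A$. If $u-v\ge1$, choose one of these values of $\tau$ between $(u-v)/(4u)$ and $(u-v)/(2u)$. Then

$$u(u-v)\le u^2-v^2\le\tau u^2+D/\tau$$

implies $(u-v)^2\le8D$. Take $\Delta=1+\sqrt{8D}$. ∎

**Full feedback.** For a game of $J$ rounds, define $U_J=-\Phi$ and

$$U_{t-1}(A)=\inf_{\Sigma\in\mathcal C}\ \sup_{G\in\mathcal G}\ \big[\langle\Sigma,G\rangle+U_t(A+G)\big].$$

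Each $U_t$ is finite and inherits uniform continuity from $\Phi$. The minimax theorem, applied to laws $P$ on $\mathcal G$, gives

$$U_{t-1}(A)=\sup_P\big[\Phi(\mathbb E_PG)+\mathbb E_PU_t(A+G)\big].$$

By continuity, finitely supported laws suffice. Unroll the recursion and use superadditivity. Then apply Lemma D.1 to $A/J$ and $\bar A/J$, with $\gamma=\Delta/\sqrt J$ from Lemma D.2. This gives

$$U_0(0)\le\sup\,\mathbb E\big[\Phi(\bar A)-\Phi(A)\big]\le C\,\frac NK\sqrt{J\log(6NJ)},\tag{9}$$

where the supremum is over adapted sequences.

Playing near-minimizers in the recursion is a deterministic strategy whose regret obeys (9), with a larger $C$. The bound also covers shorter sequences, which can be padded with zero matrices.

**Partial feedback.** Put $\Lambda=\log(6NT)$ and $\theta=N(\Lambda/(KT))^{1/3}$. If $\theta>1/3$, the uniform ISP already satisfies the theorem. Otherwise put $q=\theta K/N$ and $J=\lceil qT\rceil$. Note that $qT\ge1$.

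In each round, use fresh randomness to choose one of three branches:

- With probability $q$, sample every client with weight 1, and pass $G_t$ to the full-feedback strategy.
- With probability $2\theta$, use the uniform ISP with budget $K/2$.
- Otherwise, use the strategy's current weighted procedure, whose matrix is $\Sigma_t$.

This mixture is a weighted procedure, with expected size at most $\theta K+\theta K+(1-2\theta)K=K$. Its variance is at most $\langle\Sigma_t,G_t\rangle+4\theta/K$.

Restart the strategy after every $J$ matrices passed to it. The expected number of runs is at most 2. The choice of branch is independent of $\Sigma_t$ and $G_t$. So for any fixed $\Sigma\in\mathcal C$, the expectation of $\sum_t\langle\Sigma_t-\Sigma,G_t\rangle$ is $1/q$ times that of the same sum over first-branch rounds. By (9),

$$\mathrm{Regret}(T)\le\frac{4\theta T}K+\frac{CN}K\sqrt{\frac{T\Lambda}q}\le C\,\frac{N\,T^{2/3}\Lambda^{1/3}}{K^{4/3}}.\qquad∎$$
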